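# Sharp worst-case limits of fixed input bases in single-input constrained periodic optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier-based method of Moretti, Zaccarian and Blanchini solves periodic linear quadratic (LQ) problems over a fixed finite-dimensional space of inputs. We ask how much could be gained by using any other space. We consider stable single-input systems with a bounded input, no input weight and no state constraints. The space is chosen before the excitation is known and is judged by its worst-case excess cost.

For a sinusoidal excitation of unknown phase, strong enough that a square wave is optimal, we prove that a half-wave symmetric zero-order hold is exactly optimal among all spaces of odd dimension $N\ge3$. For systems of relative degree at least two that block no harmonic, and for shift-invariant classes of excitations that are open and bounded in the $H^{-1}$ norm, we find the sharp constant of the best possible $N^{-2}$ loss. The uniform zero-order hold attains it. In this second setting the Fourier basis also has an $O(N^{-2})$ loss, with a constant at least $8/3$ times as large.

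**Keywords** Fourier series, periodic optimal control, input constraints, lower bounds, relative widths

## 1 Introduction

Functional-approximation methods for optimal control write the input as a combination of prescribed functions and optimise the coefficients. Fourier series have been used in this way for general dynamic systems [2] and for wave energy converters [3]. Moretti, Zaccarian and Blanchini [1] developed the approach for constrained periodic LQ problems. Their algorithm returns a feasible input whose cost approaches the optimum over a given number of harmonics.

One motivation given in [1] is economy of parameters in comparison with time-domain methods. However accurately the constraints are handled, the loss caused by the choice of basis remains. This paper determines the smallest such loss that any basis can guarantee, in two settings with a bounded scalar input.

Without amplitude constraints, this is a question about Kolmogorov widths [4], which are related to Hankel singular values in [5]. The closest earlier result is due to Konovalov [6]. He showed that periodic functions with $|f^{(r)}|\le1$, $r\ge3$, can be uniformly approximated from an $N$-dimensional space only to order $N^{-2}$ when the approximants must obey the same bound. Later work studies how far the bound must be relaxed to recover the Kolmogorov width [7, 8], and gives sharp asymptotics for particular spline spaces [9]. In control, second-order accuracy of piecewise constant inputs goes back to Veliov [10]. The exponent two is therefore expected. To our knowledge, these works give neither an optimal space nor a sharp constant over all spaces when the bound is not relaxed.

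Our two main results supply both for the LQ problem. Proposition 2 gives an exact value in every odd dimension $N\ge3$, for sinusoidal excitations in the square-wave regime. Proposition 3 gives the asymptotic value for open, bounded, shift-invariant classes, under a relative degree and a nonvanishing assumption on the plant. It needs no assumption on the switching structure, so chattering and singular arcs are allowed. The main difficulty is that one basis function may serve several distant switchings, whereas a sharp bound must charge for all switchings at once.

Sect. 2 states the problem. Sect. 3 treats sinusoidal excitations. Sect. 4 treats open classes and compares the optimum with the Fourier basis. Sect. 5 revisits the two applications of [1], and Sect. 6 concludes.

## 2 Linear parametrisations of the periodic LQ problem

We rescale the period to $2\pi$ and the input bound to one. Functions are defined on $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\langle f,g\rangle=\int_{\mathbb T}fg$ and $U=\{u\in L^2:|u|\le1\}$. The following is the case of [1, Problem 1] with a scalar input, $Q=0$ and only an input bound.

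**Problem 1** *Given a Hurwitz matrix $A$, a column $B$, a matrix $P\succeq0$ and a bounded periodic excitation $d$, solve*
$$\min_{u\in U}J_d(u)=\int_0^{2\pi}x^\top Px\,dt,\qquad \dot x=Ax+B(u+d),\quad x(0)=x(2\pi).$$

By Parseval's identity, $J_d(u)=\langle u+d,K(u+d)\rangle$, where $K$ multiplies the $k$-th harmonic by
$$g_k=|P^{1/2}(ikI-A)^{-1}B|^2=O(k^{-2}).$$
The *switching function* of $u$ is $\sigma=-2K(u+d)$. It satisfies
$$J_d(v)=J_d(u)-\langle\sigma,v-u\rangle+\langle v-u,K(v-u)\rangle.\tag{1}$$
Hence $u$ minimises $J_d$ over a convex set if and only if it maximises $\langle\sigma,\cdot\rangle$ over that set.

For a finite-dimensional subspace $V\subset L^2$ and a class $\mathcal D$ of excitations, define the loss
$$\Gamma_V(d)=\min_{V\cap U}J_d-\min_UJ_d,\qquad\Gamma_V(\mathcal D)=\sup_{d\in\mathcal D}\Gamma_V(d).$$
Any method returning a feasible element of $V$ loses at least $\Gamma_V(d)$. This includes Algorithm 1 of [1], for which $V$ is the space $F_n$ of trigonometric polynomials of degree at most $n$.

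**Problem 2** *Determine*
$$W_N(\mathcal D)=\inf_{\dim V\le N}\Gamma_V(\mathcal D).$$

We also use the linearised loss
$$\gamma_V(\sigma)=\|\sigma\|_1-\max_{u\in V\cap U}\langle\sigma,u\rangle\ge0.$$
Let $u_d$ and $u_{d,V}$ be minimisers over $U$ and $V\cap U$, with switching functions $\sigma_d$ and $\sigma_{d,V}$. They exist by weak compactness.

**Proposition 1** *With $e=u_{d,V}-u_d$,*
$$\gamma_V(\sigma_d)+\langle e,Ke\rangle\le\Gamma_V(d)\le\gamma_V(\sigma_{d,V}).$$

For the left inequality, apply (1) with $u=u_d$ and $v=u_{d,V}$, and use $\langle\sigma_d,u_d\rangle=\|\sigma_d\|_1$. For the right one, exchange the two inputs and use that $u_{d,V}$ maximises $\langle\sigma_{d,V},\cdot\rangle$ over $V\cap U$.

## 3 An exactly optimal space for sinusoidal excitation

Fix $a>0$ and let $\mathcal S_a$ consist of the excitations $d_\theta(t)=-a\sin(t-\theta)$, $\theta\in\mathbb T$. In this section, sums over $k$ run over the positive odd integers. Put
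$$\rho=ag_1,\qquad\rho_0=\frac4\pi\sum_kg_k.$$
For the excitation $d_0$, the square wave $\operatorname{sgn}\sin t$ has switching function
$$\sigma(t)=2\rho\sin t-\frac8\pi\sum_kg_k\frac{\sin kt}{k}.\tag{2}$$
Since $|\sin kt|\le k|\sin t|$, we have $\sigma\ge2(\rho-\rho_0)\sin t$ on $[0,\pi]$. Moreover, $\sigma'(0)=2(\rho-\rho_0)$. The square wave is thus optimal exactly when $\rho\ge\rho_0$.

Let $b=\pi/(2N)$, and call $((2j-1)b,(2j+1)b)$ the $j$-th cell. Let $Y_N$ be the $N$-dimensional space of functions that are constant on each cell and satisfy $u(t+\pi)=-u(t)$.

**Proposition 2** *If $\rho\ge\rho_0$ and $N\ge3$ is odd, then*
$$W_N(\mathcal S_a)=\Gamma_{Y_N}(\mathcal S_a)=8\rho(1-\cos b)-\frac{16}\pi\sum_kg_k\frac{\sin^2kb}{k^2}.\tag{3}$$

The proof uses two elements of $Y_N$. The first, $v$, is zero on cell $0$ and one on cells $1,\dots,N-1$. The second, $\chi$, is one on cell $0$ and zero on cells $1,\dots,N-1$. Their expansions are
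$$v=\frac4\pi\sum_k\frac{\cos kb}k\sin kt,\qquad\chi=\frac4\pi\sum_k\frac{\sin kb}k\cos kt.\tag{4}$$
The right-hand side of (3) equals $J_{d_0}(v)-J_{d_0}(\operatorname{sgn}\sin)$, and the optimal cost does not depend on $\theta$. It therefore suffices to compare costs with $J_{d_0}(v)$.

### 3.1 Upper bound for the zero-order hold

The space $Y_N$ is invariant under shifts by $2b$, so we may assume $|\theta|\le b$. Then
$$u=v-\frac{\sin\theta}{\sin b}\chi$$
belongs to $Y_N\cap U$. From (4),
$$\langle v,K\chi\rangle=0,\qquad\langle\chi,K\chi\rangle\le4\rho_0\sin^2b,\qquad\langle u,\sin(\cdot-\theta)\rangle=4\cos b\cos\theta+4\sin^2\theta.$$
Using $\rho_0\le\rho$, we obtain
$$\begin{aligned}J_{d_\theta}(u)-J_{d_0}(v)&\le8\rho\cos b\,(1-\cos\theta)-4\rho\sin^2\theta\\&=4\rho(1-\cos\theta)(2\cos b-1-\cos\theta)\le0.\end{aligned}$$

### 3.2 Lower bound for an arbitrary space

For the excitation $d_0$, the switching function of $v$ is
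$$\tau(t)=2(\rho-\rho_0)\sin t+\frac8\pi\sum_kg_kf_k(t),\qquad f_k(t)=\sin t-\frac{\cos kb}k\sin kt.$$
The inequality
$$f(t+2jb)\ge|f(t)|,\qquad|t|\le b,\quad1\le j\le N-1,\tag{5}$$
is clear for $f=\sin$ and is proved for each $f=f_k$ in Appendix A. It therefore holds for $f=\tau$.

Let $\varphi$ equal $\tau$ on cells $0$ and $N$, and zero elsewhere. Then $\varphi(t+\pi)=-\varphi(t)$. Since $\tau$ is odd, $\varphi$ has zero integral on every cell.

We now adapt the rotation argument used for widths of periodic classes [4]. Let $V$ be spanned by $v_1,\dots,v_N$, and consider the continuous function
$$\Delta(\theta)=\det\big[\langle v_i,\varphi(\cdot-\theta-2jb)\rangle\big]_{1\le i\le N,\ 0\le j<N}.$$
Increasing $\theta$ by $2b$ permutes the columns cyclically and changes the sign of one of them. Thus $\Delta(\theta+2b)=(-1)^N\Delta(\theta)=-\Delta(\theta)$, and $\Delta$ has a zero. At that zero there are coefficients $c_j$, not all zero, such that
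$$\psi=\sum_{j=0}^{N-1}c_j\varphi(\cdot-\theta-2jb)\perp V.$$
After adding a multiple of $2b$ to $\theta$, relabelling and rescaling, we may assume $c_0=1=\max_j|c_j|$.

Write $\tau_\theta$ and $v_\theta$ for the shifts by $\theta$. The function $\tau_\theta-\psi$ vanishes on the shifted cells $0$ and $N$. By (5), it is nonnegative where $v_\theta=1$ and nonpositive where $v_\theta=-1$. Also $\langle\psi,v_\theta\rangle=0$. Every $u\in V\cap U$ consequently satisfies
$$\langle\tau_\theta,u\rangle=\langle\tau_\theta-\psi,u\rangle\le\langle\tau_\theta-\psi,v_\theta\rangle=\langle\tau_\theta,v_\theta\rangle.$$
By (1), $J_{d_\theta}(u)\ge J_{d_\theta}(v_\theta)=J_{d_0}(v)$. This proves Proposition 2.

Since $W_N$ is nonincreasing in $N$, dominated convergence in (3) gives, along all integers,
$$\lim_{N\to\infty}N^2W_N(\mathcal S_a)=\pi^2(\rho-\rho_0).\tag{6}$$

The parity assumption in Proposition 2 cannot simply be dropped. The largest value of $\langle u,\sin\rangle$ on $Y_2\cap U$ is $2\sqrt2$, whereas $\operatorname{span}\{\cos,\sin\}$ achieves $\pi$ at every phase. The latter space is therefore better than $Y_2$ for large $\rho$.

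## 4 The sharp asymptotic loss for open classes of excitations

Let $\|d\|_{-1}^2=\sum_{k\in\mathbb Z}|\hat d_k|^2/(1+k^2)$. We make two assumptions.

- **(H1)** $PB=0$, so that $g_k=O(k^{-4})$, and $g_k>0$ for all $k\ge0$.
- **(H2)** $\mathcal D$ is a nonempty, shift-invariant subset of $L^\infty$ that is bounded and open when $L^\infty$ is given the norm $\|\cdot\|_{-1}$.

Let $Z_N$ be the space of functions that are constant on each of $N$ equal cells of $\mathbb T$. Define the total switching slope by
$$S(\sigma)=\sum_{z:\,\sigma(z)=0}|\sigma'(z)|,\qquad S(\mathcal D)=\sup_{d\in\mathcal D}S(\sigma_d).$$

**Proposition 3** *Under (H1) and (H2), $S(\mathcal D)$ is finite and*
$$\lim_{N\to\infty}N^2W_N(\mathcal D)=\lim_{N\to\infty}N^2\Gamma_{Z_N}(\mathcal D)=\pi^2S(\mathcal D).\tag{7}$$
*Excitations of fixed bandwidth suffice for the lower bound: for every $\varepsilon>0$ there is $n_0$ such that*
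$$\liminf_{N\to\infty}N^2W_N(\mathcal D\cap F_{n_0})\ge(1-\varepsilon)\pi^2S(\mathcal D).\tag{8}$$

The proof occupies Sects. 4.1–4.3 and uses four facts.

**(F1)** The functions $\sigma_d$ and $\sigma_{d,V}$, for $d\in\mathcal D$ and arbitrary $V$, are bounded in $H^3$, because $g_k=O(k^{-4})$. They are therefore relatively compact in $C^2$.

**(F2)** The operator $K^{1/2}$ is bounded from $L^2$ to $H^2\subset C^1$. Proposition 1 then gives $\|\sigma_{d,V}-\sigma_d\|_{C^1}=O(\Gamma_V(d)^{1/2})$. Moreover, $d\mapsto\sigma_d$ is Lipschitz from $\|\cdot\|_{-1}$ to $C^1$. Indeed, $K^{1/2}(u_d+d)$ is the residual of the projection of $K^{1/2}d$ onto the closed convex set $-K^{1/2}U$, and this residual map is nonexpansive.

**(F3)** Rolle's theorem, applied between successive members of any finite set of zeros, gives $S(\sigma)\le\|\sigma''\|_1$. In particular $S(\mathcal D)<\infty$. Simple zeros persist under perturbation, so $S$ is lower semicontinuous on $C^1$.

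**(F4)** Call a trigonometric polynomial $\sigma$ *regular* if all its real zeros are simple. By (1), the excitation
$$d[\sigma]=-\operatorname{sgn}\sigma-\tfrac12K^{-1}\sigma$$
has optimal input $\operatorname{sgn}\sigma$ and switching function $\sigma$. Appendix B shows that these excitations are dense for $\|\cdot\|_{-1}$. By (F2) and (F3), $S(\mathcal D)$ is the supremum of $S(\sigma)$ over regular $\sigma$ with $d[\sigma]\in\mathcal D$.

### 4.1 Loss of the uniform zero-order hold

**Proposition 4** *If $\sigma_N\to\sigma$ in $C^2$ along a sequence of integers $N$, then $\limsup N^2\gamma_{Z_N}(\sigma_N)\le\pi^2S(\sigma)$.*

To prove this, call a cell $C$ *mixed* if $\sigma_N$ takes both signs on it. Only mixed cells contribute to $\gamma_{Z_N}$. Each contributes twice the smaller of the integrals of the positive and negative parts of $\sigma_N$. One of the two sign sets has measure at most $\pi/N$, and each of its components ends at a zero. The contribution is thus at most $(\pi/N)^2\max_C|\sigma_N'|$.

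Let $E$ be the zero set of $\sigma$ and $E_\delta$ its open $\delta$-neighbourhood. For large $N$, each mixed cell lies in one of the finitely many components $I$ of $E_\delta$. Choose $z_I\in E\cap I$. We claim that
$$\sum_{C\subset I\text{ mixed}}\max_C|\sigma_N'|\le|\sigma_N'(z_I)|+3\int_I|\sigma_N''|.$$
This is immediate if $I$ contains at most one mixed cell. Otherwise, pair each mixed cell with the next one, and the last with its predecessor. By Rolle's theorem, $\sigma_N'$ vanishes on the arc spanned by each pair. These arcs cover almost every point at most three times, which gives the claim.

Summing over $I$ yields
$$\limsup N^2\gamma_{Z_N}(\sigma_N)\le\pi^2\Big(S(\sigma)+3\int_{E_\delta}|\sigma''|\Big).$$
Since $\sigma''$ vanishes at every non-isolated point of $E$, the integral tends to zero with $\delta$. Proposition 4 follows.

### 4.2 A simultaneous lower bound at all switchings

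The next statement shows that, for any space, a time shift and small displacements of the switchings produce the full loss.

**Proposition 5** *Let $\sigma$ be regular with zeros $z_1,\dots,z_q$, $q\ge2$, and let $0<\varepsilon<1$. There is $\delta>0$ with the following property. For each $\delta'\in(0,\delta]$, all sufficiently large $N$ and every $V$ with $\dim V\le N$, there are $\theta$ and points $\zeta_j$ with $|\zeta_j-z_j|\le\delta'$ such that*
$$\gamma_V(\tau(\cdot-\theta))\ge(1-\varepsilon)\pi^2S(\sigma)N^{-2}$$
*whenever $\|\tau-\sigma\|_{C^1}\le\delta$ and $\tau(\zeta_1)=\dots=\tau(\zeta_q)=0$.*

Put $s_j=|\sigma'(z_j)|$ and $S=\sum_js_j$. Fix $\eta\in(0,1/2)$ with $(1-\eta)(1+3\eta)^{-2}>1-\varepsilon$. Since the zeros are simple, we can choose $\delta,\kappa>0$ and disjoint arcs $O_j$, centred at $z_j$ and of radius at least $2\delta$, such that every $\tau$ as in the statement satisfies
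$$|\tau(t)|\ge(1-\eta)s_j|t-\zeta_j|\ \text{ on }O_j,\qquad|\tau(t)|\ge\kappa\min_j|t-\zeta_j|\ \text{ on }\mathbb T,\tag{9}$$
and crosses zero at $\zeta_j$ in the same direction as $\sigma$ does at $z_j$. Distances are measured on the circle.

Fix an integer $M\ge2\pi/\delta'$, and set $L=2\pi/\eta$ and $R=\max\{L,SL/\kappa\}$. Implied constants below do not depend on $N$, $V$ or $\tau$.

**Step 1: annihilators with small norm.** Call an arc $C$, with centre $c$ and length $\ell\le L/N$, *exposed* if there is $\psi\perp V$ such that:

1. $\psi(t)=t-c$ on $C$, and $|\psi|\le\ell/2$ on $\mathbb T$;
2. $\|\psi\|_2^2\le L^3/(\eta N^3)$;
3. $\psi$ has a periodic primitive $\Psi$ that vanishes at the ends of $C$ and somewhere on every closed arc of length $L/N$.

We claim that in any partition of $\mathbb T$ into arcs of length at most $L/N$, fewer than $(1+\eta)N$ arcs are not exposed.

Suppose that $m\ge(1+\eta)N$ of them are not. For the $i$-th of these, of length $\ell_i$, let $\varphi_i$ increase linearly from $-1$ to $1$ on the arc and vanish elsewhere. Let $\Pi$ be the orthogonal projector of $\mathbb R^m$ onto $\{y:\sum_iy_i\varphi_i\perp V\}$. Its trace is at least $m-N$, so its largest diagonal entry $\Pi_{ii}$ is at least $\eta/2$.

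Put $y_j=\Pi_{ji}/\Pi_{ii}$. Then $y_i=1$. Positive semidefiniteness gives $|y_j|\le1$, and $\Pi^2=\Pi$ gives $\sum_jy_j^2=1/\Pi_{ii}\le2/\eta$. Each $\varphi_j$ has zero integral, so $\psi=(\ell_i/2)\sum_jy_j\varphi_j$ has all three properties. The $i$-th arc is thus exposed, a contradiction.

**Step 2: the local resolution of $V$.** Divide $\mathbb T$ into $M$ equal sectors, and let $m_0=\lceil\eta N/M\rceil$. For sector $\nu$, let $m_\nu$ be the least integer greater than $m_0$ such that division of the sector into $m_\nu$ equal cells produces at least $m_0$ exposed cells. It exists by Step 1.

Division into $m_\nu-1$ cells gives cells of length at most $L/N$, of which at most $m_0$ are exposed. Applying Step 1 to all these divisions together gives $\sum_\nu(m_\nu-1)\le(1+\eta)N+Mm_0$. For large $N$, therefore,
$$\sum_\nu m_\nu\le(1+3\eta)N.\tag{10}$$
Let $\ell(t)=2\pi/(Mm_\nu)$ on sector $\nu$. By Jensen's inequality, the mean of $\ell^2$ is at least $(2\pi/\sum_\nu m_\nu)^2$. Averaging over shifts, we find $\theta$ such that
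$$\sum_js_j\,\ell(z_j+\theta)^2\ge\frac{4\pi^2S}{(1+3\eta)^2N^2}.\tag{11}$$

**Step 3: removing interference.** For each $j$, choose independently and uniformly one of the exposed cells of length $\ell(z_j+\theta)$ in the division of the sector containing $z_j+\theta$. Denote its centre by $c_j$ and its associated functions by $\psi_j,\Psi_j$. Let $I_j=\{t:|t-c_j|\le R/N\}$.

There are at least $\eta N/M$ choices for $c_j$. By (10), they are separated by at least a constant multiple of $1/N$. A given point thus lies in $I_j$ with probability $O(1/N)$. Independence and property 2 give
$$\mathbb E\sum_{i\ne j}\int_{I_j}\psi_i^2=O(N^{-4}).$$
By the Cauchy–Schwarz inequality, some choice of cells satisfies
$$\int_{I_j}|\psi_i|=O(N^{-5/2})\qquad\text{for all }i\ne j.\tag{12}$$
Fix this choice and put $\zeta_j=c_j-\theta$. Then $|\zeta_j-z_j|\le2\pi/M\le\delta'$.

**Step 4: the dual certificate.** Let $f=\tau(\cdot-\theta)$ and
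$$\psi=(1-\eta)\sum_j\sigma'(z_j)\psi_j\perp V.$$
Outside the windows $I_j$, (9) gives $|\psi|\le SL/N\le\kappa R/N\le|f|$. For large $N$ we have $I_j\subset O_j+\theta$. Property 1 gives $|\psi_j(t)|\le|t-c_j|$, so on $I_j$ the $j$-th term of $\psi$ is at most $|f|$ in modulus. By (12),
$$\int(|\psi|-|f|)_+=O(N^{-5/2}).$$

For $u\in V\cap U$, put $e=\operatorname{sgn}f-u$. Then $fe=|f||e|$ and $|e|\le2$, so
$$\|f\|_1-\langle f,u\rangle=\int|f||e|\ge\int\psi e-O(N^{-5/2})=\int\psi\operatorname{sgn}f-O(N^{-5/2}).$$
Integration by parts gives
$$\int\psi_i\operatorname{sgn}f=-2\sum_j\operatorname{sgn}\sigma'(z_j)\,\Psi_i(c_j).$$
By properties 1 and 3, $\Psi_j(c_j)=-\ell(z_j+\theta)^2/8$. For $i\ne j$, the function $\Psi_i$ has a zero in $I_j$, so (12) gives $\Psi_i(c_j)=O(N^{-5/2})$. Hence
$$\gamma_V(f)\ge\frac{1-\eta}4\sum_js_j\,\ell(z_j+\theta)^2-O(N^{-5/2}).$$
Together with (11) and the choice of $\eta$, this proves Proposition 5.

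### 4.3 Proof of Proposition 3

For the upper bound, choose $d_N\in\mathcal D$ along a subsequence on which $N^2\Gamma_{Z_N}(d_N)$ tends to $\limsup N^2\Gamma_{Z_N}(\mathcal D)$. By (F1), we may assume $\sigma_{d_N,Z_N}\to\sigma$ in $C^2$. Propositions 1 and 4 bound the limit by $\pi^2S(\sigma)$. In particular $\Gamma_{Z_N}(d_N)\to0$, so $\sigma_{d_N}\to\sigma$ in $C^1$ by (F2). Then (F3) gives $S(\sigma)\le S(\mathcal D)$.

For the lower bound we may assume $S(\mathcal D)>0$. By (F4), choose a regular $\sigma$ with $d[\sigma]\in\mathcal D$ and $S(\sigma)>0$ as close to $S(\mathcal D)$ as desired. Take $\delta$ from Proposition 5. It remains to realise the prescribed zeros $\zeta_j$ by excitations of fixed bandwidth.

Choose trigonometric polynomials $p_j$ that equal one at $z_j$ and vanish at the other zeros. For $y\in[-\lambda,\lambda]^q$, put
$$\sigma^y=\sigma+\sum_jy_jp_j.$$
For small $\lambda>0$, each $\sigma^y$ is regular, lies within $\delta/2$ of $\sigma$ in $C^1$, and has $d[\sigma^y]\in\mathcal D$. The map $y\mapsto d[\sigma^y]$ is continuous into $L^2$, so its image is compact.

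Let $d^y$ be the Fourier truncation of $d[\sigma^y]$ at degree $n_0$, and let $\tau^y=\sigma_{d^y}$. By compactness and (F2), one value of $n_0$ ensures, for all $y$,
$$d^y\in\mathcal D\cap F_{n_0},\qquad\|\tau^y-\sigma^y\|_{C^1}\le\tfrac12\min\{\delta,\lambda\}.$$

Choose $\delta'\le\delta$ with $(\|\sigma'\|_\infty+\delta)\delta'\le\lambda/2$. If $|\zeta_j-z_j|\le\delta'$, then $|\tau^y(\zeta_j)-y_j|\le\lambda$. The continuous map $y\mapsto(y_j-\tau^y(\zeta_j))_j$ therefore sends the cube into itself. Brouwer's theorem gives $y$ with $\tau^y(\zeta_j)=0$ for every $j$.

Given $V$, take $\theta$ and $\zeta_j$ from Proposition 5, and then this $y$. The excitation $d^y(\cdot-\theta)$ belongs to $\mathcal D\cap F_{n_0}$. By Proposition 1, its loss is at least $(1-\varepsilon)\pi^2S(\sigma)N^{-2}$. Since $\varepsilon$ and $S(\mathcal D)-S(\sigma)$ can be arbitrarily small, this proves (8) and completes the proof of (7).

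### 4.4 Exactly compensable excitations

If $d\in U$, the optimal cost is zero. The number $W_N(U)^{1/2}$ is then the relative width, in Konovalov's sense, of $K^{1/2}U$ with respect to itself in $L^2$. The same tools give its sharp asymptotics when the relative degree is at least three.

**Proposition 6** *If (H1) holds and $PAB=0$, then*
$$\lim N^2W_N(U)^{1/2}=\lim N^2\Gamma_{Z_N}(U)^{1/2}=\pi^2\sup_{\|w\|_2\le1}S(K^{1/2}w).$$

Indeed, $\Gamma_V(U)^{1/2}$ is the Hausdorff distance between the convex sets $K^{1/2}U$ and $K^{1/2}(V\cap U)$. In terms of support functions, it equals $\sup_{\|w\|_2\le1}\gamma_V(K^{1/2}w)$. Since $g_k=O(k^{-6})$, the functions $K^{1/2}w$ form a compact subset of $C^2$. Proposition 4 gives the upper bound.

For the lower bound, truncation, addition of a small constant and (F3) show that the supremum of $S$ is approached by regular $\sigma=K^{1/2}w$ with $\|w\|_2<1$. For small $\lambda$, the functions $\sigma^y$ of Sect. 4.3 and their shifts remain images of the unit ball. The fixed-point argument with $\tau^y=\sigma^y$, followed by Proposition 5, completes the proof.

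### 4.5 Comparison with the Fourier basis

Classical approximation arguments locate the Fourier basis relative to the optimum.

**Proposition 7** *Under (H1) and (H2), $\Gamma_{F_n}(\mathcal D)=O(n^{-2})$ and*
$$\liminf_{n\to\infty}(2n+1)^2\,\Gamma_{F_n}(\mathcal D)\ge\tfrac83\pi^2S(\mathcal D).$$

For the first assertion, take a Jackson kernel $\phi_n\in F_n$, which is even and nonnegative, with unit mass and second moment $O(n^{-2})$ [12]. The feasible input $\phi_n*\operatorname{sgn}\sigma$ gives
$$\gamma_{F_n}(\sigma)\le\|\sigma-\phi_n*\sigma\|_1=O(n^{-2})\|\sigma''\|_1.$$
Proposition 1 and (F1) then apply.

For the second, let $\sigma\in C^3$ have zeros $z_1,\dots,z_q$, all simple. Take a smooth nonnegative partition of unity $(\beta_j)$ with $\beta_j=1$ near $z_j$. Fix $\eta>0$, and let $T_j$ be the trapezoidal rule on $m=\lceil(1+\eta)n\rceil$ equally spaced nodes that include $z_j$.

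This rule is exact on $F_{m-1}$. By Jackson's theorem [12], $\beta_j\sigma$ is uniformly within $O(n^{-3})$ of $F_{m-n-1}$. Hence, uniformly for $u\in F_n\cap U$,
$$\langle\beta_j\sigma,u\rangle\le T_j(\beta_j|\sigma|)+O(n^{-3})=\int\beta_j|\sigma|-\frac{(2\pi/m)^2}6|\sigma'(z_j)|+o(n^{-2}).$$
The equality is the Euler–Maclaurin formula on $[z_j,z_j+2\pi]$. Summing over $j$ and letting $\eta\to0$ gives
$$\liminf n^2\gamma_{F_n}(\sigma)\ge\tfrac23\pi^2S(\sigma).\tag{13}$$
Proposition 1 and (F4) now prove Proposition 7.

If $PB=0$ and $\rho>\rho_0$, then (13) also applies to (2), for which $S=4(\rho-\rho_0)$. Comparison with (6) gives the same factor $8/3$, even if only the odd harmonics are counted as parameters.

## 5 Case studies

The decimal values below are rounded evaluations of the preceding formulas.

### 5.1 Case study 1 - Force-limited energy harvester

Consider the oscillator of [1, Sect. 5.1], with dimensionless inertia $0.1$ and damping $0.2$. We replace its stroke limit by a force limit $\bar u$, measured relative to the excitation amplitude. In our normalisation,
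$$g_k=\frac{k^2}{(1-0.4\pi^2k^2)^2+(0.4\pi k)^2},\qquad\rho=\frac{\sqrt{g_1}}{0.8\pi\bar u}.$$
Here $\rho_0\approx0.144$, and Proposition 2 applies for $\bar u$ up to about $0.86$. In that range, no space of odd dimension $N\ge3$ guarantees more harvested energy over all excitation phases than $Y_N$.

### 5.2 Case study 2 - Voltage tracking in an inverter

For the circuit of [1, Sect. 5.2], with DC voltage $\bar u$ relative to the reference amplitude,
$$g_k=\frac1{(1-0.032\pi^2k^2)^2+(0.12\pi k)^2},\qquad\rho=\frac{\sqrt{g_1}}{\bar u}.$$
Now $\rho_0\approx2.394$, and Proposition 2 applies for $\bar u$ up to about $0.53$. The value $0.55$ used in [1] is just outside this range, which is consistent with the additional switchings reported there.

The gain is already visible in small dimension. For $u\in F_{10}\cap U$, the twelve-node trapezoidal rule gives $\langle u,\sin\rangle\le(\pi/3)\cot(\pi/12)$. As $\rho\to\infty$, the ten harmonics used in [1] therefore lose at least $0.183\rho-O(1)$. By (3), the nine parameters of $Y_9$ lose at most $0.122\rho$.

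The circuit also satisfies (H1), and $\|d\|_{-1}$ is equivalent to the $H^1$ norm of the voltage reference. For any $\bar u$, Proposition 3 thus covers the references with bounded excitation whose mean stored energy is below a given level.

It also covers any small $\|\cdot\|_{-1}$-neighbourhood of $\mathcal S_a$ of uniform radius. For $\rho>\rho_0$, the constant in (7) is then at least four times the constant in (6). Arbitrarily small uncertainty in the waveform removes the saving due to half-wave symmetry. In particular, the openness assumption in Proposition 3 cannot be omitted.

## 6 Conclusions

For single-input periodic LQ problems with only an input bound and no input weight, we identified optimal fixed linear parametrisations in two settings. A zero-order hold is exactly optimal in odd dimension $N\ge3$ for sinusoids in the square-wave regime, and it is asymptotically optimal under (H1) and (H2). In the latter case, when $S(\mathcal D)>0$, changing the basis of [1] can reduce the asymptotic worst-case loss by a factor of at least $8/3$, but cannot improve its order.

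The bounds count parameters and place no limit on bandwidth. Convolving the optimal spaces with a narrow positive kernel gives smooth spaces of no larger dimension whose loss is arbitrarily close to the original one. The bounds do not cover bases chosen after the excitation is known, or nonlinear parametrisations such as switching times and the scheme of [11]. Exact values in even dimension, several inputs and state constraints are not settled here.

## APPENDICES

## A Proof of inequality (5)

Let $k$ and $N\ge3$ be odd. The function $f_k$ is odd and satisfies $f_k(\pi-t)=f_k(t)$. It suffices to prove $f_k(t+2jb)\ge f_k(t)$, since replacing $(j,t)$ by $(N-j,-t)$ then gives the other sign.

Put $x=jb$ and $y=\pi/2-x-t$. Both lie in $[0,\pi/2]$, and $x+y\ge\pi/2-b$. By the sum-to-product formula, it is enough to show
$$|\cos kb\,\sin kx\,\sin ky|\le k\sin x\sin y.\tag{A.1}$$
This is clear for $k=1$.

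Let $k=3$. If $N=3$, then $\cos3b=0$. For $N\ge5$, it suffices to show $|(1+2\cos2x)(1+2\cos2y)|\le3$. Both factors lie in $[-1,3]$, so only the case of two nonnegative factors needs attention. Their sum is
$$2+4\sin t\cos(x-y)\le2+4\sin(\pi/10)<2\sqrt3,$$
so their product is less than three.

Let $k\ge5$. Since $k$ is odd, $kb$ has distance at least $b$ from $\pi\mathbb Z$. If $j=N-1$, this gives $|\sin kx|=|\cos kb|\le\cos b=\sin x$, and (A.1) follows from $|\sin ky|\le k\sin y$.

If $j\le N-2$, then $\mu=\min\{x,y\}\ge b$ and $\nu=\max\{x,y\}\ge\pi/6$. When $k\sin\mu\ge2$, the right-hand side of (A.1) is at least one. Otherwise $k\mu<\pi$. Since $(\sin s)/s$ decreases on $(0,\pi]$ and $\nu\ge\pi/2-2\mu$,
$$0\le\frac{\sin k\mu}k\le\frac{\sin4\mu}4\le\sin\mu\cos2\mu\le\sin\mu\sin\nu.$$
This proves (A.1).

## B Density of the excitations in (F4)

Let $d$ be bounded. Write $u=u_d$, $\sigma=\sigma_d$ and $E=\{\sigma=0\}$. Then $d=-u-\frac12K^{-1}\sigma$, and $u=\operatorname{sgn}\sigma$ almost everywhere outside $E$.

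Step functions with values $\pm1$ are weakly dense in $U$, and each is almost everywhere the sign of a trigonometric polynomial. Weak convergence in $U$ implies convergence in $\|\cdot\|_{-1}$. We can thus choose a nonzero trigonometric polynomial $p$ that makes $\|\mathbf 1_E(\operatorname{sgn}p-u)\|_{-1}$ arbitrarily small.

As $\lambda\downarrow0$, the function $\operatorname{sgn}(\sigma+\lambda p)$ tends almost everywhere to $u$ outside $E$, and it equals $\operatorname{sgn}p$ on $E$. Hence $d[\sigma+\lambda p]$, defined by the formula in (F4), can be made arbitrarily close to $d$. For all but countably many $\lambda$, the zero set of $\sigma+\lambda p$ has measure zero. Fix such a $\lambda$.

Truncate the Fourier series of $\sigma+\lambda p$, and add constants tending to zero so that the resulting polynomials $\sigma_m$ are regular. Then $K^{-1}\sigma_m\to K^{-1}(\sigma+\lambda p)$ in $L^2$, and the signs converge almost everywhere. Therefore $d[\sigma_m]\to d[\sigma+\lambda p]$ in $L^2$, which proves the density.
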